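# Logarithmic remainders in minimax estimation of a convexly constrained Poisson vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Let $\rho(mT)$ be the minimax risk, under the loss $\sum\sigma_i^{-1}(d_i-\sigma_i)^2$, for a vector of $p$ Poisson means restricted to $mT$. Johnstone and MacGibbon obtained the expansion $\rho(mT)=p-\lambda/m+o(1/m)$, where $\lambda$ is a Dirichlet eigenvalue in $\mathbb R^{2p}$. We determine how far the error term can be reduced for convex bodies $T\subset\mathbb R_+^p$, $p\ge2$. It is always summable in $m$ and always $o(1/(m\log m))$. Both statements are sharp, even for $C^\infty$ bodies: for nonincreasing $e$, the error can eventually exceed $e(m)/m$ if and only if $\sum e(m)/m<\infty$. For downward closed convex bodies we also find the exact term of order $1/(m\log m)$ produced by a known background $b\in[0,1]^p$. It appears when $b_i$ reaches the order $1/(\log m\log\log m)$, and at $b_i=1/\log m$ it separates the Poisson problem from its $2p$-dimensional Gaussian counterpart.

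*Key words:* Minimax risk, polydisc transform, Lebesgue spine, capacity, Bessel quadrature.

*A.M.S. classification:* 62C20, 62F12, 35P15.

## 1. INTRODUCTION

We observe independent Poisson counts $X_1,\dots,X_p$ whose mean vector $\sigma$ belongs to a known set $S$. Put
$$R(\delta,\sigma)=E_\sigma\sum_i\sigma_i^{-1}(\delta_i(X)-\sigma_i)^2,\qquad \rho(S)=\inf_\delta\sup_{\sigma\in S}R(\delta,\sigma).$$
The polydisc transform is the map $\tau(\omega)=(\omega_{2i-1}^2+\omega_{2i}^2)_{i\le p}$ from $\mathbb R^{2p}$ onto $\mathbb R^p_+$. Write $\lambda(T)$ for the first Dirichlet eigenvalue of the interior $\Omega$ of $\tau^{-1}(T)$. The main theorem of Johnstone and MacGibbon (1993), cited below as JM, states that the remainder
$$\mathcal R_T(m)=\rho(mT)-p+\lambda(T)/m \tag{1}$$
is $o(1/m)$. The inequality $\rho(S)\ge p^2/(p+\lambda(S))$ of Johnstone and MacGibbon (1992) shows that $\mathcal R_T\ge0$.

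Eigenvalue expansions of minimax risks originate with Levit (1980, 1982), Berkhin and Levit (1980) and Bickel (1981). Later instances include Korányi and MacGibbon (2002) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). The doubling of dimension in Poisson problems was noticed by Brown (1979). We know of no earlier sharp bound for (1) over convex sets.

One might expect smoothness and convexity of $T$ to give an extra power of $m$ in (1). They do not. The paper has three aims.

(1) To bound $\mathcal R_T$, for every convex body in dimension $p\ge2$, by an integral over the part of $\partial T$ near the coordinate faces. This gives $\sum_m\mathcal R_T(m)<\infty$ and $\mathcal R_T(m)=o(1/(m\log m))$.

(2) To prove a corresponding lower bound for a class of bodies that touch a face to infinite order. It yields the exact asymptotics of $\mathcal R_T$ in examples, and shows that both conclusions in (1) are best possible.

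(3) To evaluate $\rho(b+mT)$ up to $o(1/(m\log m))$, uniformly in $b\in[0,1]^p$, for downward closed convex bodies such as rectangles and solid simplices. To this accuracy the answer is given neither by the eigenvalue nor by the Gaussian minimax risk.

Two ingredients come from analysis. The first is that a thin obstacle shifts an eigenvalue by an amount governed by its capacity (Rauch and Taylor, 1975; Ozawa, 1981; Courtois, 1995). The second is the quadrature formula with nodes at Bessel zeros (Ben Ghanem and Frappier, 1998). We pair it with the extremal function $(2J_1(r)/r)^2$, as was done in other extremal problems by Gorbachev (2001) and Cohn (2002).

Section 2 treats the eigenfunction near a face, and Section 3 states the results. Sections 4 and 5 contain the analytic and the statistical estimates respectively. Proofs are given in Section 6.

**Heuristics.** – These remarks are not used in the proofs. A gap of height $h$ between $T$ and a face becomes, in $\mathbb R^{2p}$, a tube of codimension two and radius $\sqrt h$. Such a tube raises the eigenvalue by an amount of order $1/\log(1/h)$. When $h$ is much smaller than $1/m$, however, the gap is of almost no use to the statistician. The eigenvalue therefore overstates the value of the constraint. If the boundary of a plane convex set contains the arc $\tau_1=\exp(-1/|\tau_2-1|)$, the tube is a version of the spine of Lebesgue (1913).

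A gap of height $b/m$, with $b$ only moderately small, acts like two resistances in series. The range $1\le\sigma_i\le m$ contributes $\frac14\log m$. The face itself turns out to contribute $4/(b\log(1/b))$. Comparing the two explains the threshold and the constant 16 in Theorem 6.

**Notation.** – Throughout, $L=\log m$, $\ell=\log L$ and $t_m=L^{-4}$. Poisson probabilities are written $p_\sigma(x)$. Once an index $i$ is fixed, a prime on a vector deletes its $i$-th coordinate. The total mass of a measure $M$ is $|M|$. Positive constants $c,C$ may depend on $T$ and on fixed parameters such as $\epsilon$. For functions on $\mathbb R^p_+$ let
$$|\nabla_iw|^2=4\tau_i(D_iw)^2,\qquad |\nabla w|^2=\sum_i|\nabla_iw|^2,\qquad \mathcal E(w)=\int|\nabla w|^2,\qquad \|w\|^2=\int w^2 .$$
Up to the factor $\pi^p$, the last two are the Dirichlet integral and squared norm of $w\circ\tau$. The Laplacian corresponds to $\mathcal D=4\sum D_i\tau_iD_i$. We often use the inequality
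$$\int_s^t4y\,w'(y)^2\,dy\ge\frac{4(w(t)-w(s))^2}{\log(t/s)}, \tag{2}$$
in which equality holds when $w$ is affine in $\log y$.

**Definitions.** – (i) A *convex body* is a compact convex subset of $\mathbb R_+^p$ with nonempty interior. It is *solid*, or downward closed, if $0\le z\le\tau\in T$ implies $z\in T$.

(ii) The Bayes risk of a prior $P$ is $r(P)$. Risks are lower semicontinuous in $\sigma$, so deleting the faces from a convex body $S$ does not change $\rho(S)$. By the minimax theorem, $\rho(S)=\sup r(P)$ over priors with compact support in $S\cap(0,\infty)^p$.

## 2. THE EIGENFUNCTION NEAR A FACE

Let $T$ be a convex body, or a bounded connected relatively open subset of $\mathbb R_+^p$. Let $H(T)$ consist of the functions $w$ with $w\circ\tau\in W_0^{1,2}(\Omega)$, extended by zero. Then $\lambda=\lambda(T)$ is the minimum of $\mathcal E(w)$ over unit vectors of $H(T)$. The minimiser $v\ge0$ is unique, and $f_0=v^2$ is the limiting least favorable density of JM. Put $u=v\circ\tau$. The following facts are standard.

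**Lemma 1.** – (i) *There is a constant $C$, depending only on $p$ and an upper bound for $\lambda$, such that $u\le C$ and $u(\omega)\le Cr^2+\operatorname{ave}_{B(\omega,r)}u$ for all $\omega$ and $r$.*

(ii) *If $\chi$ is bounded and $\mathcal E(\chi)<\infty$, then $\mathcal E(\chi v)=\lambda\|\chi v\|^2+\int v^2|\nabla\chi|^2$.*

(iii) *If $T$ is a convex body, every bounded $w$ of finite energy that vanishes a.e. outside $T$ belongs to $H(T)$.*

(iv) *If $T$ is a solid convex body, $u$ is Lipschitz on $\mathbb R^{2p}$.*

Now let $T$ be a convex body and $p\ge2$. For $y\in\mathbb R^{p-1}$, the gap above the $i$-th face is
$$h_i(y)=\inf\{\tau_i:\tau\in T,\ \tau'=y\}.$$
The sets $Q_i(s)=\{h_i\le s\}$ are convex and uniformly bounded. Hence
$$\operatorname{vol}\{y:\operatorname{dist}(y,\partial Q_i(s))\le r\}\le Cr\qquad(r\le1), \tag{3}$$
uniformly in $s$. Put $g_i=1/\log(1/h_i)$, with $g_i=0$ where $h_i=0$. Our bounds are expressed through
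$$W(s)=\sum_i\int_{Q_i(s)}g_i(y)\,dy\quad(s\le\tfrac12),\qquad f^*=\lim_{\eta\downarrow0}\ \sup\{f_0(\tau):\min_i\tau_i\le\eta\}.$$

**Spines.** – We say that $T$ *has a spine* if it meets the coordinate faces in a single point $(0,y_0)$, with $y_0\in(0,\infty)^{p-1}$, and if near $y_0$ the function $h_1$ is finite and $g_1$ is Hölder continuous. In spite of the boundary condition, $v$ does not tend to zero at such a point.

**Proposition 2.** – *If $T$ has a spine, then $f^*>0$. Moreover, as $\tau=(\tau_1,y)\to(0,y_0)$ in the interior of $T$,*
$$v(\tau)\ge\sqrt{f^*}\,\{1-g_1(y)\log(1/\tau_1)\}-o(1).$$

## 3. MAIN RESULTS AND OUTLINE OF PROOFS

**Theorem 3.** – *Let $T$ be a convex body, $p\ge2$ and $0<\epsilon<1$. There is $c>0$ such that, for large $m$,*
$$0\le m\mathcal R_T(m)\le(4f^*+\epsilon)\,W(m^{-1+\epsilon})+m^{-c}.$$
*In particular, $\mathcal R_T(m)=o(1/(m\log m))$ and $\sum_{m=1}^\infty\mathcal R_T(m)<\infty$.*

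For solid bodies $W=0$, and for polytopes $W(s)=O(s)$. In these cases a power of $m$ is gained.

**Theorem 4.** – *Let $T$ be a convex body with a spine and $0<\epsilon<1$. There is $c>0$ such that, for large $m$,*
$$m\mathcal R_T(m)\ge4(1-\epsilon)f^*\,W(m^{-1-\epsilon})-m^{-c}.$$

**Examples.** – Let $h$ be smooth and convex near $y_0\in(0,\infty)^{p-1}$, zero at $y_0$ and positive elsewhere. Intersect its epigraph with a small ball about $(0,y_0)$ and round off the edge. The result is a $C^\infty$ convex body with $h_1=h$ near $y_0$.

Take $h(y)=\exp(-|y-y_0|^{-a})$ with $a>0$, so that $g_1=|y-y_0|^a$. Let $d=p-1$, and let $\Upsilon_d$ be the volume of the unit ball of $\mathbb R^d$. Theorems 3 and 4 give
$$\rho(mT)=p-\frac\lambda m+\frac{4f^*d\,\Upsilon_d}{d+a}\cdot\frac{1+o(1)}{m(\log m)^{1+d/a}},\qquad f^*>0. \tag{4}$$
For Lebesgue's spine, $p=2$ and $a=1$, the remainder is asymptotic to $4f^*/(m\log^2m)$.

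**Corollary 5.** – *Let $p\ge2$.*

(i) *Let $e$ be positive and nonincreasing on $[1,\infty)$. If $\sum e(m)/m<\infty$, some $C^\infty$ convex body satisfies $\mathcal R_T(m)\ge e(m)/m$ for all large $m$. If the series diverges, no convex body does.*

(ii) *Given any $\eta(m)\to0$, some $C^\infty$ convex body satisfies $\mathcal R_T(m)\ge\eta(m)/(m\log m)$ for arbitrarily large $m$.*

**A known background.** – The two theorems leave open the effect of gaps of size $m^{-1+o(1)}$. We resolve this scale for the sets $b+mT$, which describe a signal in $mT$ observed over a known background $b$. For solid $T$ let $A_i=\int_{\tau_i=0}f_0\,d\tau'>0$, with $A_1=f_0(0)$ when $p=1$.

**Theorem 6.** – *Let $T$ be a solid convex body, $p\ge1$, and put $\beta_i=b_i\log m\,\log\log m$. Uniformly in $b\in[0,1]^p$,*
$$\rho(b+mT)=p-\frac\lambda m-\frac4{m\log m}\Big\{\sum_iA_i\frac{\beta_i}{\beta_i+16}+o(1)\Big\}. \tag{5}$$

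For $T=[0,1]$ we have $\lambda=j^2$ and $A_1=J_1(j)^{-2}$, where $j$ is the first positive zero of $J_0$.

Let $\rho_G(S)$ be the minimax squared error risk for the mean of $N_{2p}(\vartheta,I)$, given that $\vartheta\in2\tau^{-1}(S)$. With this normalisation, the polydisc correspondence matches $\rho(S)$ with $\rho_G(S)-p$ at order $1/m$. The next result limits the accuracy of both the eigenvalue and the Gaussian approximation.

**Corollary 7.** – *Let $T$ be a solid convex body and $A=\sum A_i$.*

(i) $\displaystyle\sup_{b\in[0,1]^p}\{\rho(b+mT)-p+\lambda(b+mT)\}\sim\frac{4A}{m\log m}$.

(ii) *If every $b_i=1/\log m$, then* $\displaystyle\rho_G(b+mT)-p-\rho(b+mT)\ge\frac{4A-o(1)}{m\log m}$.

**Outline.** – Smoothing the marginal law of $X$ bounds $m(p-\rho)$ below by the eigenvalue of a slightly larger set (Lemma 10). A capacity estimate compares this eigenvalue with $\lambda$ (Proposition 8), and Theorem 3 follows.

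For Theorem 4, an estimator of bounded risk must be nearly unbiased close to a face. The information inequality may therefore be integrated against a function that ignores the boundary condition there (Lemma 11). Proposition 2 measures the energy saved.

Theorem 6 rests on two matching one-dimensional estimates (Lemmas 12 and 13). They determine how much prior mass can be put at $b$ while the probabilities of small counts remain nearly equal.

## 4. TWO PERTURBATIONS OF THE EIGENVALUE

Put $\gamma=L/\sqrt m$ and
$$T^{[m]}=\{z\in\mathbb R_+^p:\ \max_i|\sqrt{z_i}-\sqrt{\tau_i}|<3\gamma\ \text{ for some }\tau\in T\}.$$

**Proposition 8.** – *Under the assumptions of Theorem 3, there is $c>0$ such that, for large $m$,*
$$\lambda(T)-\lambda(T^{[m]})\le(4f^*+\epsilon)W(m^{-1+\epsilon})+m^{-c}.$$

For $0<\epsilon\le1$ and $\theta\in[0,1]^p$ define
$$\mathcal E^\epsilon(w)=\mathcal E(w)-(1-\epsilon)\sum_i\int_{\tau_i<t_m}|\nabla_iw|^2,\qquad B(w)=\mathcal E^\epsilon(w)+\frac4L\sum_i\theta_i\int_{\tau_i=t_m}w^2\,d\tau'.$$

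**Lemma 9.** – *Let $T$ be a solid convex body and fix $\epsilon$. Uniformly in $\theta$ and $w\in H(T)$,*
$$B(w)\ge\Big\{\lambda+\frac4L\sum_i\theta_iA_i-o(1/L)\Big\}\|w\|^2 .$$

## 5. INFORMATION FUNCTIONALS NEAR A FACE

Let $M$ be a finite measure with compact support in $(0,\infty)$. Its *gain* in the one-dimensional problem is
$$G(M)=\sup_\delta\int(1-R(\delta,\sigma))\,M(d\sigma).$$
This functional is convex and positively homogeneous. Set
$$\pi_x=\int p_\sigma(x)\,dM,\qquad\pi_{-1}=\int\sigma^{-1}e^{-\sigma}dM,\qquad K_x=(x+1)\frac{(\pi_{x+1}-\pi_x)^2}{\pi_x}.$$
Optimising each value $\delta(x)$ gives the identity of JM, Lemma 10:
$$G(M)=\pi_0^2/\pi_{-1}+\sum_{x\ge0}K_x. \tag{6}$$

We associate with $M$ the gamma mixture $q(y)=\sum_{x\ge0}\pi_xp_y(x)$. Since $q'=\sum(\pi_{x+1}-\pi_x)p_y(x)$, the Cauchy–Schwarz inequality gives
$$yq'(y)^2/q(y)\le\sum_xK_x\,p_y(x+1). \tag{7}$$
Each $p_y(x+1)$ integrates to one in $y$. Consequently the inequality
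$$G(M)\ge\Big(\epsilon\int_0^{mt_m}+\int_{mt_m}^\infty\Big)\frac{yq'^2}{q}\,dy+\frac{4\theta}L\,q(mt_m)-\frac{|M|}{m^2} \tag{8}$$
always holds when $\theta=0$ and $\epsilon\le1$.

**Lemma 10.** – *Let $P$ be a prior with compact support in $mT\cap(0,\infty)^p$, where $T$ is a convex body.*

(i) *If $P(d\sigma)=P_i^{\sigma'}(d\sigma_i)\,\mu_i(d\sigma')$ for each $i$, then $p-r(P)\le\sum_i\int G(P_i^{\sigma'})\,d\mu_i$.*

(ii) *Suppose that, for each $i$, (8) holds with $\theta=\theta_i$ for all $M$ carried by the support of the $i$-th marginal of $P$. Then for large $m$ some $w\in H(T^{[m]})$ satisfies*
$$\|w\|^2\ge1-1/m,\qquad B(w)\le m(p-r(P))+C/m,$$
*where $C$ depends only on $p$.*

The next lemma applies the method of Hodges and Lehmann (1951), keeping a boundary term.

**Lemma 11.** – *Let $T$ have a spine and let $s>0$. Let $w$ be bounded, of finite energy, and zero a.e. on $\{\tau_1>s\}\setminus T$. Then*
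$$m(p-\rho(mT))\int_{\tau_1>s}w^2\le\mathcal E(w)+C\sqrt{ms}\,\sup w^2 .$$

In the last two lemmas $b=b(m)$ is a scalar, $bL\ell\to\beta\in(0,\infty)$, and $0<\epsilon<\frac12$ is fixed.

**Lemma 12.** – *For large $m$, every $M$ carried by $[b,\infty)$ satisfies (8) with $\theta=(1-2\epsilon)\beta/(\beta+16)$.*

**Lemma 13.** – *For large $m$ there is a measure $\nu$ on $[b,\infty)$, equal to Lebesgue measure on $(L,\infty)$ and with $\nu[0,L]=O(L)$, that has the following property. For every Lipschitz $w$ on $[0,\infty)$ with compact support that is constant on $[0,L]$,*
$$G(w^2\nu)\le(1+L^{-2})\int4\sigma w'^2\,d\sigma+(1+\epsilon)\frac\beta{4L}w(0)^2+L^{-2}\sup w^2 . \tag{9}$$

When $w(0)=0$ we have $w^2\nu=w^2d\sigma$, and (9) does not involve $b$.

## 6. PROOFS

**Proof of Lemma 1.** – The Dirichlet heat kernel is dominated by the free one, which bounds $u$. The extension of $u\ge0$ by zero satisfies $\Delta u\ge-\lambda u\ge-C$ in the sense of distributions. This gives (i). For (ii), test the eigenvalue equation against $\chi^2v$.

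By (2), there are cutoffs that vanish near the faces, tend to one, and have energy tending to zero on bounded sets. So in (iii) we may assume that $w$ vanishes near the faces. We then contract towards an interior point of $T$ and mollify.

In (iv), $\Omega$ is convex. Comparison with quadratic functions on supporting slabs gives $u\le C\operatorname{dist}(\cdot,\partial\Omega)$, and the interior gradient estimate finishes the proof. ∎

**Proof of Proposition 2.** – Drop the index on $h$ and $g$, and let $\alpha\le1$ be a Hölder exponent of $g$. Let $\tilde g(\tau_1,\cdot)$ be the mollification of $g$ at scale $\sqrt{\tau_1}$. Then $\tilde g-g$, $\tau_1D_1\tilde g$ and $(\tau_1D_1)^2\tilde g$ are $O(\tau_1^{\alpha/2})$. The first two derivatives of $\tilde g$ in $y$ are $O(\tau_1^{\alpha/2-1})$. Therefore, for small $\tau_1$,
$$|\mathcal D(\tilde g\log\tau_1)|\le C\tau_1^{\alpha/2-1}\log(1/\tau_1)\le\mathcal D(\tau_1^{\alpha/4}).$$

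Choose $K$ so that $\mathcal D(K\tau_1-|y-y_0|^2)\ge0$ on $T$. Fix $\epsilon\in(0,\frac12)$. For small $r$ define
$$D_r=\{|y-y_0|<r,\ h(y)<\tau_1<\epsilon r^2/(2K)\},$$
$$\psi=1-\epsilon-\tilde g\log(1/\tau_1)+\tau_1^{\alpha/4}+(K\tau_1-|y-y_0|^2)/r^2 .$$
Since $h(y)\le\exp(-c|y-y_0|^{-\alpha})$, both $D_r$ and its closed top $\Gamma_r$ lie in the interior of $T$. On $D_r$ we have
$$\mathcal D\psi\ge0,\qquad\psi\le1-g\log(1/\tau_1)-|y-y_0|^2/r^2 .$$
Thus $\psi\le1$ throughout, and $\psi\le0$ on the side of $D_r$ and on its bottom away from $(0,y_0)$.

Let $a_r=\min_{\Gamma_r}v>0$. For $\eta>0$, the function $v-a_r\psi+\eta\log(1/\tau_1)$ is a supersolution for $\mathcal D$. Its lower limit is nonnegative at every boundary point of $D_r$, including $(0,y_0)$. The maximum principle, followed by $\eta\to0$, gives $v\ge a_r\psi$. Near $(0,y_0)$ this implies
$$v\ge a_r\{1-2\epsilon-g\log(1/\tau_1)\}.$$
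Taking $y=y_0$ shows that $f^*>0$. Since $0\le g\log(1/\tau_1)\le1$ on $D_r$, it remains to show that $a_r\to\sqrt{f^*}$ as $r\to0$.

Fix $\omega_0$ with $\tau(\omega_0)=(0,y_0)$. By rotation invariance, $\limsup_{\omega\to\omega_0}u=\sqrt{f^*}$. Applying Lemma 1(i) along a sequence attaining this limit gives $\operatorname{ave}_{B(\omega_0,r)}u\ge\sqrt{f^*}-Cr^2$. Hence $u_r(\xi)=u(\omega_0+r\xi)$ tends to $\sqrt{f^*}$ in $L^1_{\rm loc}$.

On any compact set avoiding $\{\xi_1=\xi_2=0\}$, we have $\Delta u_r=-\lambda r^2u_r$ for small $r$. By interior estimates the convergence is uniform on such sets. Finally, $\Gamma_r$ is contained in the image of one fixed such set under $\xi\mapsto\tau(\omega_0+r\xi)$. ∎

**Proof of Proposition 8.** – Since $W$ is monotone, it suffices to obtain the coefficient $4f^*+O(\epsilon)$ for small $\epsilon$. Put
$$s=m^{-1+\epsilon},\qquad t=m^{-1/4},\qquad\kappa=m^{-\epsilon/10}.$$

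*Step 1: a deformation.* Fix an interior point $\tau^0\in(0,\infty)^p$ of $T$ and define
$$\Phi(z)_i=z_i+\kappa(\tau_i^0-z_i)\min(z_i,t).$$
Both $\Phi_i/z_i$ and $D_i\Phi_i$ are $1+O(\kappa)$. So $\Phi$ is a homeomorphism of $\mathbb R^p_+$ that changes norms and energies by factors $1+O(\kappa)$.

Introduce levels $a_j=se^{j\kappa/L}$, $j\ge0$, stopping at the first one that exceeds $2t$. There are $O(L^2/\kappa)$ levels. Put
$$E_i=\{x:\ x'\in Q_i(s),\ x_i<h_i(x')\},\qquad E_{ij}=\{x:\ x_i\le2t,\ \operatorname{dist}(x',\partial Q_i(a_j))\le\sqrt t\}.$$
We claim that these sets cover $\Phi(T^{[m]})\setminus T$.

Let $z\in T^{[m]}$, let $\tau\in T$ be as in the definition of $T^{[m]}$, and put $x=\Phi(z)$. Then $|z-\tau|=O(\gamma)=o(\kappa t)$. If all $z_i\ge t$, then
$$x=(1-\kappa t)\tau+\kappa t(\tau^0+o(1))\in T.$$

Otherwise choose $i$ with $z_i<t$, and suppose that $x$ lies in none of the sets $E_i,E_{ij}$. We have $x_i,\tau_i\le2t$ and $|x-\tau|<\sqrt t$. For each level $a_j\ge\tau_i$, the ball $B(x',\sqrt t)$ meets $Q_i(a_j)$ and misses its boundary. It is therefore contained in $Q_i(a_j)$.

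If $\tau_i\le s$, then $x'\in Q_i(s)$, and $x\notin E_i$ gives $x_i\ge h_i(x')$. If $\tau_i>s$, then, since $\gamma/\sqrt s=L\kappa^5$,
$$x_i\ge\tau_i(1-6\gamma/\sqrt s)(1+c\kappa)\ge\tau_ie^{\kappa/L}\ge h_i(x').$$
In both cases $B(x',\sqrt t)$ lies in the projection of $T$. A convex combination with $\tau^0$ then shows that the fibre of $T$ over $x'$ reaches a height $c\sqrt t>2t$. Hence $x\in T$, which proves the claim.

*Step 2: cutoffs.* Let $\xi(a)=\min(1,(2-a)_+)$. The function
$$\xi(x_i/2t)\,\xi\big(\operatorname{dist}(x',\partial Q_i(a_j))/\sqrt t\big)$$
equals one on $E_{ij}$. By (3) its energy is $O(\sqrt t)$. The sum of these energies over $i$ and $j$ is $O(m^{-c})$.

Next put $s_k=s^{(1+\epsilon)^k}$ and $F_k=Q_i(s_k)\setminus Q_i(s_{k+1})$ for $k\ge0$. The sets $\{x_i\le s_k,\ x'\in F_k\}$ cover $E_i$. Let $\phi_k$ equal one on $[0,s_k]$, vanish on $[s_k^\epsilon,\infty)$, and be affine in the logarithm in between. By (2) and (3), the energy of
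$$\phi_k(x_i)\,\xi\big(\operatorname{dist}(x',F_k)/s_k^{\epsilon/4}\big)$$
is at most
$$\frac{4\operatorname{vol}F_k}{(1-\epsilon)\log(1/s_k)}+Cs_k^{\epsilon/4}\le4\,\frac{1+\epsilon}{1-\epsilon}\int_{F_k}g_i+Cs_k^{\epsilon/4}.$$

Let $\chi$ be the supremum of all these functions. It equals one on $\Phi(T^{[m]})\setminus T$, and its support lies in a bounded part of $\{\min x_i\le m^{-c}\}$. The energy of a supremum is at most the sum of the energies, so
$$\mathcal E(\chi)\le4\,\frac{1+\epsilon}{1-\epsilon}\,W(s)+O(m^{-c}). \tag{10}$$

*Step 3: comparison.* Let $v_m$ and $\lambda_m\le\lambda$ be the eigenfunction and eigenvalue of $T^{[m]}$. Put $w_m=(1-\chi\circ\Phi)v_m$. By Lemma 1, the $v_m$ are uniformly bounded, $\|w_m-v_m\|=O(m^{-c})$, and $w_m\circ\Phi^{-1}\in H(T)$. Lemma 1(ii) gives
$$\lambda\le\frac{\mathcal E(w_m\circ\Phi^{-1})}{\|w_m\circ\Phi^{-1}\|^2}\le\lambda_m+N_m\,\mathcal E(\chi)+O(m^{-c}), \tag{11}$$
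where $N_m$ is the supremum of $v_m^2$ on the support of $\chi\circ\Phi$.

Since $\mathcal E(\chi)\to0$, the functions $w_m\circ\Phi^{-1}$ form a nonnegative minimising sequence for $\lambda$. Thus $v_m\to v$ in $L^2$. If $\omega_m\to\omega_*$ and $\tau(\omega_*)$ lies on a face, Lemma 1(i) now gives
$$\limsup v_m(\tau(\omega_m))\le Cr^2+\operatorname{ave}_{B(\omega_*,r)}u$$
for every $r>0$. Letting $r\to0$ shows that $\limsup N_m\le f^*$. Combine this with (10) and (11). ∎

**Proof of Lemma 9.** – Fix $\lambda'$ strictly between $\lambda$ and the next eigenvalue on $H(T)$. We first show that, for large $m$, $\mathcal E^\epsilon(z)\ge\lambda'\|z\|^2$ whenever $z\perp v$.

If not, there are violating unit vectors along a sequence $m\to\infty$. Their energies are bounded, since $\mathcal E^\epsilon\ge\epsilon\mathcal E$. By Rellich's theorem they have a weak limit $z\perp v$ of norm one. Lower semicontinuity on the sets $\{\min\tau_i>\eta\}$ gives $\mathcal E(z)\le\lambda'$, a contradiction. It follows that
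$$\mathcal E^\epsilon(z)-\lambda\|z\|^2\ge c\,\mathcal E(z)\qquad(z\perp v).$$

Now write a unit vector as $w=\alpha v+z$ with $z\perp v$, and put $Z^2=\mathcal E(z)$. Then $\alpha^2\ge1-CZ^2$, and $v,z$ are also orthogonal for $\mathcal E$. Lemma 1(iv) and (2) give
$$\int_{\tau_i<t_m}|\nabla v|^2\le Ct_m,\qquad\int_{\tau_i=t_m}v^2\to A_i,\qquad\int_{\tau_i=t_m}z^2\le C\ell Z^2 .$$
Expanding $B(w)$, we obtain
$$B(w)-\lambda-\frac4L\sum_i\theta_iA_i\ge(c-C/L)Z^2-C\big(\sqrt{t_m}+\sqrt\ell/L\big)Z-o(1/L).$$
The minimum of the right side over $Z$ is $-o(1/L)$. ∎

**Proof of Lemma 10.** – Let $P_{i,x'}$ be the $\sigma_i$-marginal of $p_{\sigma'}(x')P(d\sigma)$. Optimising $\delta_i(\cdot,x')$ separately for each $x'$ gives
$$p-r(P)=\sum_i\sum_{x'}G(P_{i,x'}).$$
Part (i) follows from convexity and homogeneity of $G$, since $\sum_{x'}p_{\sigma'}(x')=1$.

For (ii), let $\pi$ be the marginal law of $X$, and put $q(y)=\sum_x\pi(x)p_y(x)$ and $M_{y'}=\sum_{x'}p_{y'}(x')P_{i,x'}$. The gamma mixture of $M_{y'}$ is $q(\cdot,y')$. Since $\int p_{y'}(x')\,dy'=1$,
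$$\int|M_{y'}|\,dy'=1,\qquad\int G(M_{y'})\,dy'\le\sum_{x'}G(P_{i,x'}).$$
Integrate (8) over $y'$ and sum over $i$. For $\tilde w(\tau)=(m^pq(m\tau))^{1/2}$ this gives
$$B(\tilde w)\le m(p-r(P))+p/m .$$

By the Poisson mixture formula for the noncentral $\chi^2_2$ law, $q$ is the density of $Y=\tau(\omega+Z)$. Here $\tau(\omega)=\sigma$ has law $P$, and $Z\sim N_{2p}(0,\frac12I)$ is independent of $\omega$. Hence
$$\Pr\{\max_i|\sqrt{Y_i}-\sqrt{\sigma_i}|>L\}\le pe^{-L^2}.$$

Measure distance as in the definition of $T^{[m]}$. Take $0\le\zeta\le1$ equal to one within $\gamma$ of $T$, zero beyond $2\gamma$, and with $|\nabla\zeta|\le1/\gamma$. Then $w=\zeta\tilde w\in H(T^{[m]})$ and
$$\|w\|^2\ge1-pe^{-L^2},\qquad B(w)^{1/2}\le B(\tilde w)^{1/2}+\gamma^{-1}(pe^{-L^2})^{1/2}.$$
Since $B(\tilde w)=O(m)$, the lemma follows. ∎

**Proof of Theorem 3.** – Apply Lemma 10(ii) with $B=\mathcal E$ and take the infimum over priors. This gives $m(p-\rho(mT))\ge\lambda(T^{[m]})-O(1/m)$. Proposition 8 then yields the upper bound. Nonnegativity was recalled after (1).

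The last two assertions follow by taking $\epsilon=\frac12$ and using
$$W(s)\log(1/s)\le\sum_i\operatorname{vol}\{0<h_i\le s\}\to0,\qquad\int_0^{1/2}W(s)\,\frac{ds}s\le\sum_i\operatorname{vol}Q_i(\tfrac12).$$
The second relation is Fubini's theorem. ∎

**Proof of Lemma 11.** – Let $\delta$ have maximum risk $\bar R\le p+1$ on $mT$. Truncating to a cube that contains $mT$ does not increase the risk, so we may take $\delta$ bounded. Its bias $\psi(\tau)=E_{m\tau}\delta-m\tau$ is then smooth. On $T\cap\{\tau_1\ge s\}$, the Cramér–Rao inequality gives
$$\bar R\ge\sum_i\big\{(1+m^{-1}D_i\psi_i)^2+\psi_i^2/(m\tau_i)\big\}.$$
Therefore $\psi_1^2\le\bar Rm\tau_1$ and $m(p-\bar R)\le-\sum_i(2D_i\psi_i+\psi_i^2/\tau_i)$.

Multiply the last inequality by $w^2$ and integrate by parts over $\{\tau_1>s\}$. The right side becomes
$$\int\sum_i\big(4\psi_iwD_iw-\psi_i^2w^2/\tau_i\big)+2\int_{\tau_1=s}\psi_1w^2\le\mathcal E(w)+C\sqrt{ms}\,\sup w^2 .$$
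Let $\bar R\downarrow\rho(mT)$. ∎

**Proof of Theorem 4.** – By monotonicity of $W$, it suffices to obtain the coefficient $4(1-2\epsilon)^2f^*$ for small $\epsilon$. Put
$$s=m^{-1-\epsilon},\qquad t=m^{-\epsilon},\qquad Q=Q_1(s),\qquad a=(1-2\epsilon)\sqrt{f^*}.$$
The set $Q$ shrinks to $y_0$, and $g_1\log(1/t)\le\epsilon$ on $Q$. For large $m$, therefore, $[s,t]\times Q\subset T$, and Proposition 2 gives $v(t,y)\ge a$ on $Q$.

Let $\chi(y)=\min\{1,\ t^{-1/4}\operatorname{dist}(y,Q^c)\}$. Define $w=\max(v,a\chi)$ for $\tau_1\le t$, and $w=v$ for $\tau_1>t$. The two definitions agree at $\tau_1=t$. So $w$ is admissible in Lemma 11, and $\int_{\tau_1>s}w^2\ge1-O(s)$.

Passing from $v$ to $w$ increases the energy in the $y$ directions by at most $Ct\cdot t^{-1/2}$. In the first direction, on $\{\tau_1<t\}$,
$$(D_1w)^2=(D_1v)^2-\big(D_1\min(v,a\chi)\big)^2 .$$
For almost every $y\in Q$, the function $\min(v,a\chi)$ passes from $0$ at $\tau_1=h_1(y)$ to $a\chi(y)$ at $\tau_1=t$. By (2), its energy on this fibre is at least $4a^2\chi^2g_1$. Using (3) to remove the factor $\chi^2$, we get
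$$\mathcal E(w)\le\lambda-4a^2W(s)+O(t^{1/4}).$$
Lemma 11 now gives $m(p-\rho(mT))\le\lambda-4a^2W(s)+O(m^{-\epsilon/4})$. ∎

**Proof of Corollary 5.** – The divergent case of (i) follows from Theorem 3. In the convergent case, Cauchy condensation shows that the numbers $e_k=2^ke(\exp2^{k-2})$ are summable. Choose a summable sequence $a_k\ge k^{-2}$ with $a_k/e_k\to\infty$. With $d=p-1$, define
$$V(x)=\sum_{k\ge1}a_k\frac{2^kx}{1+2^kx},\qquad g(y)=V^{-1}(|y-y_0|^d),\qquad h=e^{-1/g}$$
for $y$ near $y_0$.

The function $V^{1/d}$ is concave and increasing, so $g$ is convex and hence locally Lipschitz. Since $e^{-1/x}$ is convex and increasing on $[0,\frac12]$, $h$ is convex near $y_0$.

On $(0,1]$ we have $V'\ge c$ and $|V^{(n)}(x)|\le C_nx^{-n}$. Also $|y-y_0|^d\ge cg$. Each derivative of $g$ is therefore bounded by a power of $1/g$. It follows that all derivatives of $h$ tend to zero at $y_0$, so $h$ is $C^\infty$. The construction of Section 3 gives a smooth convex body with a spine.

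If $2^{k-1}<2L\le2^k$ and $m$ is large, then
$$W(m^{-2})\ge\Upsilon_d\int_0^{2^{-k}}xV'(x)\,dx\ge\Upsilon_d\,a_k2^{-k}/8 .$$
This is of larger order than $e(m)\le2^{-k}e_k$, and than every $m^{-c}$. Theorem 4 proves (i).

For (ii), choose $m_k\uparrow\infty$ with $m_1>1$ and $\eta(m_k)\le2^{-k}$. Apply (i) to $e(m)=\sum_{k:\,m_k\ge m}2^{-k}/\log m_k$, for which $\int_1^\infty e(m)\,dm/m=1$. ∎

**Proof of Lemma 12.** – Let $N=\lceil L^2\rceil$. The main point is the local inequality
$$\frac{\pi_0^2}{\pi_{-1}}+\frac\epsilon2\sum_{x<N}K_x\ge(1-\epsilon)\frac\beta{4L}\,q(1)-\frac{|M|}{m^2}. \tag{12}$$

Normalise so that $\max_{0\le x\le N}\pi_x=1$. Then $q(1)\le1+|M|/N!$. If $|M|>m^2$, the right side of (12) is negative. So assume $|M|\le m^2$, which gives $q(1)\le1+o(1)$. We may also assume that $\sum_{x<N}K_x\le2\beta/(\epsilon L)$, since otherwise (12) is immediate. By Cauchy–Schwarz,
$$\sum_{x<N}|\pi_{x+1}-\pi_x|\le\Big(\sum_{x<N}K_x\Big)^{1/2}\Big(\sum_{x<N}\frac1{x+1}\Big)^{1/2}.$$
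Hence
$$\pi_x=1+O(\sqrt{\ell/L})\qquad(0\le x\le N). \tag{13}$$

Put $a=\epsilon/3$, $k=(1-2a)\ell$ and
$$\Psi(\sigma)=e^{-a\sigma}\big\{2J_1(\sqrt{k\sigma})/\sqrt{k\sigma}\big\}^2 .$$
Since $\int_0^\infty J_1(r)^2\,dr/r=\frac12$, we have $\int\Psi\,d\sigma\le4/k$. The function $2J_1(r)/r$ is the characteristic function of the uniform law on the unit disc. Thus
$$\Psi(\sigma)=e^{-a\sigma}\,E\,J_0(2\sqrt{U\sigma})$$
for a random variable $U\in[0,k]$.

The Laguerre polynomials satisfy (Szegő, 1975, (5.1.16) and (7.21.3))
$$e^zJ_0(2\sqrt{yz})=\sum_x\mathcal L_x(y)z^x/x!,\qquad|\mathcal L_x(y)|\le e^{y/2}\quad(y\ge0).$$
Take $z=(1-a)\sigma$ and $y=U/(1-a)$. This gives
$$\Psi(\sigma)=\sum_xc_xp_\sigma(x),\qquad|c_x|\le(1-a)^xL^{(1-a)/2},\qquad\sum_xc_x=\int\Psi\,d\sigma .$$
Use (13) for $x\le N$, and $\pi_x\le m^2$ for $x>N$. We obtain
$$\int\Psi\,dM=\sum_xc_x\pi_x\le\frac4k+O(L^{-a/2}\sqrt\ell)=\frac{4+o(1)}k .$$

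Now $\Psi\ge0$ everywhere, and $\Psi\ge1-o(1)$ on $[0,\ell^{-2}]$. Hence $M[b,\ell^{-2}]\le(4+o(1))/k$, and
$$\pi_{-1}\le\frac{4+o(1)}{bk}+\ell^2\pi_0=\frac{(4+o(1))L}{(1-2a)\beta}.$$
Since $\pi_0\to1$, this proves (12).

For $x<N$ we have $\int_0^{mt_m}p_y(x+1)\,dy\ge\frac12$. So (7) yields
$$\sum_xK_x\ge\Big((1-\epsilon)\int_0^{mt_m}+\int_{mt_m}^\infty\Big)\frac{yq'^2}q\,dy+\frac\epsilon2\sum_{x<N}K_x. \tag{14}$$
Note also that
$$\min_z\{(1-z)^2+\beta z^2/16\}=\frac{\beta}{\beta+16},\qquad\text{attained at }z=\frac{16}{\beta+16}. \tag{15}$$
Applying (2) to $\sqrt q$, and then (15), gives
$$\int_1^{mt_m}\frac{yq'^2}q\,dy+\frac\beta{4L}\,q(1)\ge\frac4L\,\frac\beta{\beta+16}\,q(mt_m).$$
Multiply this by $1-2\epsilon$ and combine it with (6), (12) and (14) to obtain (8). ∎

**Proof of Lemma 13.** – *Step 1: the quadrature.* Let $\varphi_n$ be orthonormal Neumann eigenfunctions of the unit disc, with eigenvalues $\varsigma_n$. Put
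$$\mu=4\pi\sum_n\varphi_n(0)^2\delta_{\varsigma_n}.$$
Explicitly, $\mu$ has mass $4/J_0(j)^2$ at $j^2$ for each zero $j\ge0$ of $J_1$. In particular $\mu\{0\}=4$ and $\mu[0,x]\le C(1+x)$.

The tempered distribution
$$\mathcal W(r)=\int_{[0,\infty)}\cos(r\sqrt\sigma)\,(\mu(d\sigma)-d\sigma)$$
is $4\pi$ times the difference between the wave kernels of the disc and of the plane, both evaluated at $(0,0)$. A wave leaving the centre needs time 2 to reach the circle and return. By finite speed of propagation, $\mathcal W$ vanishes on $(-2,2)$. This is the Bessel quadrature formula mentioned in Section 1.

Put $a=\epsilon/8$, $k=(1+4a)\ell$ and $\eta=L^{-(1+a)/2}$. Define $\mu_k$ by $\int F\,d\mu_k=k^{-1}\int F(\sigma/k)\,d\mu$. Let $s=1+a-z$, where $z$ is complex and $|z|=1+a/2$. Then
$$\operatorname{Re}s\ge a/2,\qquad|s|\le3,\qquad\operatorname{Re}(1/s)\ge1/(2+2a).$$
The Gaussian Fourier integral gives
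$$\int e^{-s\sigma}(d\mu_k-d\sigma)=(4\pi ks)^{-1/2}\big\langle\mathcal W,\ e^{-kr^2/4s}\big\rangle .$$
The pairing is bounded by finitely many Schwartz seminorms of the test function on $\{r^2\ge4(1-a)\}$. It follows that
$$\int e^{-s\sigma}(d\mu_k-d\sigma)=O\big(k^Ce^{-k(1-a)/(2+2a)}\big)=O\big(e^{-(1-2a)k/2}\big)=O(\eta). \tag{16}$$

*Step 2: the measure.* Let $\nu$ be the translate by $b$ of the positive measure
$$d\sigma+1_{[0,k^2]}\,e^{-a\sigma}(d\mu_k-d\sigma)\qquad\text{on }[0,\infty).$$
Then $\nu\{b\}=4/k$. The signed measure $\nu-d\sigma$ is carried by $[0,N_0]$, where $N_0=k^2+1$, and has total variation $O(N_0)$.

Put $d_x=\int p_\sigma(x)(d\nu-d\sigma)$. Its generating function is $\int e^{-(1-z)\sigma}(d\nu-d\sigma)$, which is $O(\eta)$ on $|z|=1+a/2$. Indeed, (16) applies, the truncation costs $O(e^{-ak^2/4})$, and the translation costs $O(b)=O(\eta)$. Cauchy's estimate gives $|d_x|\le C\eta\varrho^x$, where $\varrho=1/(1+a/2)$.

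We need the relative version
$$|d_x|\le C\eta\varrho^xn_x,\qquad n_x=\int_0^Lp_\sigma(x)\,d\sigma . \tag{17}$$
If $x+1\le L/2$, then $n_x\ge\frac12$ and (17) is clear. For larger $x$, use $p_\sigma(x)\le2^{-x}e^{3N_0}p_{\tilde\sigma}(x)$, valid when $\sigma\le N_0$ and $2N_0\le\tilde\sigma\le3N_0$. It gives $|d_x|\le C2^{-x}e^{3N_0}n_x$, which implies (17) because $N_0=O(\ell^2)$.

*Step 3: the gain.* Put $w_0=w(0)$, and let $\pi^0_x$ and $K_x^0$ refer to the measure $w^2d\sigma$. Integration by parts gives $\pi^0_{x+1}-\pi^0_x=\int2ww'\,p_\sigma(x+1)\,d\sigma$. By Cauchy–Schwarz,
$$K_x^0\le\int4\sigma w'^2\,p_\sigma(x+1)\,d\sigma .$$

For $w^2\nu$ we have $\pi_x=\pi_x^0+w_0^2d_x$ and $\pi_x^0\ge w_0^2n_x$. The sequence $n_x\le1$ is decreasing. From (17) and the inequality $(A+A')^2\le(1+\varrho^x)A^2+2\varrho^{-x}A'^2$, we get
$$K_x\le(1+C\varrho^x)K^0_x+C(x+1)\varrho^x\eta^2w_0^2 .$$
Since $w'=0$ on $[0,L]$, summation yields
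$$\sum_xK_x\le\big(1+Ce^{-(1-\varrho)L}\big)\int4\sigma w'^2\,d\sigma+CL^{-1-a}w_0^2 .$$

The functional $\pi_0^2/\pi_{-1}$ is subadditive in the measure, so we may split $w^2\nu$ at $L$. The lower part has $\pi_0=(1+o(1))w_0^2$. Because of the atom at $b$, it has $\pi_{-1}\ge4e^{-b}w_0^2/(kb)$. Its contribution is therefore at most $(1+4a+o(1))\beta w_0^2/(4L)$. By Cauchy–Schwarz, the upper part contributes at most $\int_L^\infty\sigma e^{-\sigma}w^2\,d\sigma$. Now (6) gives (9). ∎

**Proof of Theorem 6.** – Passing to subsequences, we may assume that each $\beta_i$ converges in $[0,\infty]$. Let $\theta_i^*\in[0,1]$ be the limit of $\beta_i/(\beta_i+16)$.

Put $S(n)=nT\cap\{\sigma\ge b\}$. Solidity and convexity give
$$S(m)\subset b+mT\subset S(m+C). \tag{18}$$
Multiplying $m$ by $1+O(m^{-1/4})$ does not affect (5). It is therefore enough to bound $\rho(S(m-m^{3/4}))$ from above and $\rho(S(m))$ from below.

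*Upper bound.* Let $T_1=(1-m^{-1/4})T$. Since $T$ is solid, $T_1^{[m]}\subset T$ for large $m$.

Inequality (8) holds for measures on $[b_i,\infty)$ with some $\theta_i\ge\theta_i^*-3\epsilon$. This is Lemma 12 when $0<\theta_i^*<1$, and it is automatic when $\theta_i^*=0$. When $\theta_i^*=1$, apply Lemma 12 to a smaller background with large finite $\beta$.

Lemma 10(ii), applied to $T_1$, and Lemma 9 now give
$$m(p-r(P))\ge\lambda+\frac4L\sum_i(\theta_i^*-3\epsilon)A_i-o(1/L),$$
uniformly over priors $P$ with compact support in $S(m-m^{3/4})\cap(0,\infty)^p$. Let $\epsilon\to0$.

*Lower bound.* Increasing $b_i$ shrinks $S(m)$. So the case $\theta_i^*=0$ follows from that of small positive $\theta_i^*$, and we assume all $\theta_i^*>0$. Take $\nu_i$ from Lemma 13 if $\theta_i^*<1$, and let $\nu_i$ be Lebesgue measure if $\theta_i^*=1$.

Let $\phi_i$ equal $1-\theta_i^*$ on $[0,L/m]$, equal one on $[t_m,\infty)$, and be affine in the logarithm in between. With the maximum taken in each coordinate, put
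$$w(\tau)=v(\tau\vee t_m)\prod_i\phi_i(\tau_i). \tag{19}$$
The measure $w^2(\sigma/m)\prod_i\nu_i(d\sigma_i)$ is carried by $S(m)$ and has mass $m^p(1+O(t_m))$. Let $P$ be its normalisation.

Consider a fibre in direction $i$, with the other coordinates of $\tau=\sigma/m$ fixed. Suppose that these are all at least $t_m$. Use (9), the equality case of (2), and $\log(mt_m/L)\sim L$. The gain of $w^2(\sigma/m)\nu_i(d\sigma_i)$ is then at most
$$\int|\nabla_iv|^2d\tau_i+\frac4L\Big\{\theta_i^{*2}+\frac{1+\epsilon}{16}\beta_i(1-\theta_i^*)^2+o(1)\Big\}\,v^2\big|_{\tau_i=t_m}+O(L^{-2}).$$
By (15), the expression in braces is at most $\theta^*_i+\epsilon+o(1)$. On the remaining fibres the gain is bounded, by (9) and Lemma 1(iv). Those fibres have $\prod_{j\ne i}\nu_j$-measure $O(t_mm^{p-1})$.

Lemma 10(i) now gives
$$m(p-r(P))\le\lambda+\frac4L\sum_i(\theta_i^*+\epsilon)A_i+o(1/L).$$
Let $\epsilon\to0$. ∎

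**Proof of Corollary 7.** – (i) Uniformly in $b$, we have the classical type of small-obstacle formula
$$m\lambda(b+mT)=\lambda+\sum_i\frac{4A_i}{\log(m/b_i)}+o(1/L), \tag{20}$$
in which terms with $b_i=0$ are omitted. By (18) it suffices to check this for $S(m)$. For the lower bound, apply (2) on $[b_i/m,t_m]$ and then Lemma 9 with $\theta_i=(1-\epsilon)L/\log(m/b_i)$. For the upper bound, use the trial function (19), with $\phi_i$ now rising logarithmically from $0$ at $b_i/m$ to $1$ at $t_m$, and with $\phi_i=1$ if $b_i=0$.

By (5) and (20), the quantity in (i) is at most $(4A+o(1))/(mL)$. The choice $b_i=L^{-2}$ attains this value.

(ii) Here $\beta_i\to\infty$. By (5) and (18) it suffices to prove that
$$2p-\rho_G(S(m))\le\{\lambda+O(L^{-2})\}/m. \tag{21}$$
Let $U(\vartheta)=v\big((\tau(\vartheta)/4m)\vee t_m\big)$. Take the prior with density proportional to $U^2$ on the set where every coordinate pair has length at least $2/\sqrt L$.

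Revealing all pairs but the one being estimated can only lower the Bayes risk. On the remaining plane, the identity of Brown (1971) expresses the unnormalised gain over the usual estimator as $\int|DF|^2/F$, where $F$ is the unnormalised marginal density. Write $F=F_0-F_1$, where $F_0$ is the Gaussian convolution of $U^2$ and $F_1$ is the contribution of the deleted disc.

On this plane $U$ equals a constant $U_0$ up to radius $2\sqrt{mt_m}\ge5$. Therefore
$$F_0(z)\ge cU_0^2e^{-|z|^2/2+4|z|},\qquad F_1+|DF_1|\le CL^{-1}U_0^2e^{-|z|^2/2+2|z|}.$$
As in Step 3 of Lemma 13, it follows that
$$|DF|^2/F\le(1+Ce^{-|z|})\,|DF_0|^2/F_0+CL^{-2}e^{-|z|}F_0 .$$

By Cauchy–Schwarz, $|DF_0|^2/F_0$ is at most the Gaussian convolution of $4|DU|^2$. Since $DU$ vanishes up to radius $2\sqrt{mt_m}$, the gain on the plane is at most
$$(1+L^{-2})\int4|DU|^2+CL^{-2}\sup U^2 .$$
Integrate over the other pairs, sum over $i$, and divide by the total mass $(4\pi m)^p(1+O(t_m))$. This gives (21). ∎
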